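\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{A short proof of the optimality condition for mixed
control of anthracnose}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the first-order optimality
condition of Fotsa Mbogne and Thron for a diffusion model of anthracnose
controlled by fungicide and by pruning pulses. We multiply the adjoint
of one strategy by the state of another and obtain an exact formula for
the difference of their costs, so that the state equation need not be
linearized. We first prescribe the pulse dates, and then let an
infection threshold select them. We prove the condition for every
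threshold under the differentiability assumption of the original paper.
That assumption is unnecessary if the threshold is zero, or is strictly
exceeded at each triggered pulse. Two examples show that it cannot be
dropped in general, and that an optimal mixed strategy need not exist.
\end{abstract}

\section{Introduction}

Anthracnose is a fungal disease of coffee and other tropical crops.
Growers fight it by spraying, which acts continuously, and by removing
infected material, which is done on isolated dates. A reaction--diffusion
model of the first practice was studied in \cite{fotsa}. Fotsa Mbogne and
Thron \cite{FT} added the second, in the form of multiplicative pulses
triggered by an infection threshold. Their main theorem
\cite[Theorem 16]{FT} expresses the derivative of the cost at an optimal
mixed strategy through an adjoint state, and asserts that it is
nonnegative in every feasible direction.

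The argument in \cite{FT} assumes that the state is G\^ateaux
differentiable in the controls. It computes one linearized system for
each control from the explicit flow of a spatially averaged model,
carries both systems over to the diffusion model, and then eliminates
their solutions by integration by parts. The pulse dates are held fixed
throughout. We know of no other proof of the theorem.

Here the linearized systems are replaced by one application of the
product rule and one line of algebra at each pulse
(Lemma~\ref{lem:increment}). After that, continuity of the state is
enough to differentiate the cost. The use of exact cost increments is
classical \cite{rozonoer,krotov}. The closest statement we know is
Lemma~3.1 of Salomon and Turinici \cite{ST}: for costs affine in the
state, their computation gives our formula without its pulse terms.
Recent developments of the method include \cite{PS,CPSA}. Our
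contribution is to apply it to the impulsive model and to justify
holding the pulse dates fixed. No result of \cite{FT} is used, and
neither is its hypothesis that the diffusion operator has
time-independent eigenfunctions.

Section~\ref{sec:model} describes the model, and
Section~\ref{sec:wellposed} records its well-posedness.
Section~\ref{sec:fixed} contains the short proof for prescribed dates,
which takes the place of the calculations in \cite{FT}.
Section~\ref{sec:threshold} passes to triggered dates and obtains the
main result, Theorem~\ref{thm:main}, under either the differentiability
assumption of \cite{FT} or a condition on the threshold.
Section~\ref{sec:examples} gives two counterexamples, one of them to the
separate existence claim \cite[Theorem 15]{FT}. We conclude in
Section~\ref{sec:discussion}.

\section{System model}\label{sec:model}

Let $\Omega\subset\mathbb R^3$ be bounded and open, let
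$Q={]0,T[}\times\Omega$, and write $\|\cdot\|$ for the norm of
$L^2(\Omega)$. Pruning is possible on the \emph{calendar}
$0=t_0<\dots<t_N<T$. A \emph{schedule} is a subset
$S=\{0=\tau_0<\dots<\tau_k\}$ of the calendar. A \emph{strategy} $(u,v)$
consists of a measurable chemical control $u:Q\to[0,1]$ and a sequence
of measurable pulse factors $v_i:\Omega\to[0,1]$. Put
\[
b(u)=\frac{\alpha}{1-\sigma u}.
\]
The inhibition rate $\theta=\theta^S_{u,v}$ is left continuous in time
and satisfies
\begin{align}
&\partial_t\theta-\dv(A\nabla\theta)+b(u)\theta=\alpha
  \quad\text{for }t\notin S,\qquad
  \langle A\nabla\theta,n\rangle=0\quad\text{on }\partial\Omega,
  \label{eq:state}\\
&\theta(0)=\rho,\qquad
  \theta(\tau_i^+)=v_i\,\theta(\tau_i)\quad(0\le i\le k).
  \label{eq:pulse}
\end{align}
Here $\alpha$ is the inhibition pressure, $A$ is the diffusion matrix,
and $\sigma$ measures the efficacy of the fungicide. The cost is
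\begin{equation}\label{eq:cost}
J^S(u,v)=\int_Q(\theta+Cu)
 +\sum_{i=0}^k\int_\Omega c_i(1-v_i)\theta(\tau_i)
 +\int_\Omega C_f\,\theta(T).
\end{equation}
As in the cost and optimality conditions of \cite{FT}, there is a pulse
at time $0$. We assume the following throughout.

\textbf{(H1):} $\alpha\in L^\infty(Q)$ is positive a.e.,
$\rho\in L^\infty(\Omega;[0,1])$, and $0\le\sigma<1$.

\textbf{(H2):} $A\in L^\infty(Q;\mathbb R^{3\times3})$, and there is
$\delta>0$ with
$\int_\Omega\langle A(t)\nabla y,\nabla y\rangle\ge\delta\|\nabla y\|^2$
for a.e.\ $t$ and all $y\in H^1(\Omega)$.

\textbf{(H3):} The prices $C(t,x)$, $c_i(x)$ and $C_f(x)$ are bounded,
measurable and nonnegative, and $C>0$ a.e.

The value $\sigma=1$ is also listed in \cite{FT}, but it leaves
\eqref{eq:state} undefined at $u=1$. Theorem~\ref{thm:main} and its
proof hold unchanged for $\sigma=1$ if each chemical control is required
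to be bounded away from $1$.

In the full model the schedule is determined by a threshold
$\sigma^*\ge0$. Going forward in time, we include $t_j$ $(j\ge1)$ in $S$
exactly when
\begin{equation}\label{eq:threshold}
\|\theta(t_j)\|\ge\sigma^*|\Omega|.
\end{equation}
We denote the resulting state and cost by $\theta_{u,v}$ and $J(u,v)$,
without a superscript. A strategy is \emph{optimal} if it minimizes $J$.
When $\sigma^*=0$, the schedule is always the whole calendar.

\section{Well-posedness of the model}\label{sec:wellposed}

We use only the basic theory of the linear problem
\begin{equation}\label{eq:linear}
\partial_ty-\dv(A\nabla y)+by=f,\qquad
\langle A\nabla y,n\rangle=0,\qquad y(s)=y_0,
\end{equation}
on an interval $[s,r]$, where $0\le b\in L^\infty$ and $f,y_0$ are square
integrable. By Lions' theorem it has a unique weak solution in
\[
L^2(s,r;H^1(\Omega))\cap H^1(s,r;H^1(\Omega)')
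\subset C([s,r];L^2(\Omega)).
\]
For $y,q$ in this space, $\int_\Omega yq$ is absolutely continuous in
time and obeys the product rule \cite[Chapter III]{showalter}. If
$f,y_0\ge0$, then $y\ge0$ \cite[Theorem 2.2 and Section 3]{ADO}. The
product rule and (H2) give
$\frac12\frac{d}{dt}\|y\|^2\le\|f\|\,\|y\|$, and hence
\begin{equation}\label{eq:energy}
\|y(t)\|\le\|y_0\|+\int_s^t\|f\|.
\end{equation}
By time reversal, the same facts apply to backward equations with the
transpose $A^{\top}$ in place of $A$.

\begin{proposition}\label{prop:state}
For each schedule and strategy, \eqref{eq:state}--\eqref{eq:pulse} has a
unique weak solution, and $0\le\theta\le1$. The states $\theta$ and
$\bar\theta$ of two strategies $(u,v)$ and $(\bar u,\bar v)$ with the
same schedule satisfy
\begin{equation}\label{eq:stability}
\sup_t\|\theta(t)-\bar\theta(t)\|\le
d:=\int_0^T\|b(u)-b(\bar u)\|\,dt+\sum_{i=0}^N\|v_i-\bar v_i\|.
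\end{equation}
\end{proposition}

\begin{proof}
Solve \eqref{eq:linear} from each date to the next. The functions
$\theta$ and $1-\theta$ have the nonnegative sources $\alpha$ and
$b(u)-\alpha$, and pulses preserve $[0,1]$. The difference
$y=\theta-\bar\theta$ has source $(b(\bar u)-b(u))\bar\theta$ and
satisfies $y(\tau_i^+)=v_iy(\tau_i)+(v_i-\bar v_i)\bar\theta(\tau_i)$.
Now apply \eqref{eq:energy} on each interval.
\end{proof}

\section{Optimal control with prescribed pulse dates}\label{sec:fixed}

In this section we fix a schedule $S$ and a reference strategy
$(\bar u,\bar v)$ with state $\bar\theta$. Its \emph{adjoint} $p$ is
obtained by solving, backward from $T$,
\begin{align}
&\partial_tp=b(\bar u)p-\dv(A^{\top}\nabla p)-1
  \quad\text{for }t\notin S,\qquad
  \langle A^{\top}\nabla p,n\rangle=0\quad\text{on }\partial\Omega,
  \label{eq:adj}\\
&p(T)=C_f,\qquad
  p(\tau_i)=\bar v_i\,p(\tau_i^+)+c_i(1-\bar v_i).
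  \label{eq:adjjump}
\end{align}
By Section~\ref{sec:wellposed}, $p$ exists, is unique and is
nonnegative. For symmetric $A$ it is the adjoint used in \cite{FT}. Let
$\theta=\theta^S_{u,v}$ be the state of \emph{any} strategy. We follow
the product $p\theta$ through time.

\subsection{Averaged model}

When nothing depends on $x$, the diffusion terms are absent. Between
pulses the product rule gives
\begin{equation}\label{eq:flow}
\frac{d}{dt}(p\theta)+\theta=\alpha p-\bigl(b(u)-b(\bar u)\bigr)p\theta.
\end{equation}
At a pulse, \eqref{eq:pulse} and \eqref{eq:adjjump} give
\begin{equation}\label{eq:jump}
(p\theta)(\tau_i^+)-(p\theta)(\tau_i)+c_i(1-v_i)\theta(\tau_i)
=\bigl(p(\tau_i^+)-c_i\bigr)(v_i-\bar v_i)\theta(\tau_i).
\end{equation}
Each left side is a change in $p\theta$ plus a term of the cost.

\subsection{Space-dependent model}

The same two identities apply once we integrate over $\Omega$.

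\begin{lemma}\label{lem:increment}
For every strategy $(u,v)$,
\begin{equation}\label{eq:increment}
\begin{aligned}
J^S(u,v)-J^S(\bar u,\bar v)
={}&\int_Q\Bigl[C(u-\bar u)-\bigl(b(u)-b(\bar u)\bigr)p\theta\Bigr]\\
&+\sum_{i=0}^k\int_\Omega
  \bigl(p(\tau_i^+)-c_i\bigr)(v_i-\bar v_i)\theta(\tau_i).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
In $\frac{d}{dt}\int_\Omega p\theta$ the diffusion terms are
$-\int_\Omega\langle A\nabla\theta,\nabla p\rangle$ and
$\int_\Omega\langle A^{\top}\nabla p,\nabla\theta\rangle$, which cancel.
Thus \eqref{eq:flow} holds after integration over $\Omega$, while
\eqref{eq:jump} holds pointwise. Integrate \eqref{eq:flow} between the
pulses and add the integrals of \eqref{eq:jump}. The changes in
$\int_\Omega p\theta$ telescope to
$\int_\Omega C_f\theta(T)-\int_\Omega p(0)\rho$. Therefore $J^S(u,v)$
equals the right side of \eqref{eq:increment} plus the constant
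$\int_\Omega p(0)\rho+\int_Q(\alpha p+C\bar u)$. Taking
$(u,v)=(\bar u,\bar v)$ identifies this constant as
$J^S(\bar u,\bar v)$.
\end{proof}

Let $V$ be the cone of feasible directions at $(\bar u,\bar v)$. It
consists of the pairs $(h,w)\in L^\infty(Q)\times L^\infty(\Omega)^{k+1}$
for which $(\bar u+\varepsilon h,\bar v+\varepsilon w)$ is a strategy
for all small $\varepsilon>0$, where $w_i=0$ for
$i>k$.\footnote{This is the definition in
\cite[Theorem 10 and Proposition 13]{FT}. The bounds $[0,1]$ are missing
from the definition of $V$ printed in \cite[Theorem 16]{FT}. They are
needed, as the case $\sigma=0$, $h=-1$, $w=0$ shows.}

\begin{proposition}\label{prop:derivative}
The one-sided derivative of $J^S$ at $(\bar u,\bar v)$ in a direction
$(h,w)\in V$ exists and equals
\[
\int_Q\Bigl(C-\frac{\sigma\alpha p\bar\theta}{(1-\sigma\bar u)^2}\Bigr)h
+\sum_{i=0}^k\int_\Omega
 \bigl(p(\tau_i^+)-c_i\bigr)w_i\,\bar\theta(\tau_i).
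\]
In particular, this expression is nonnegative if $(\bar u,\bar v)$
minimizes $J^S$.
\end{proposition}

\begin{proof}
Let $\theta^\varepsilon$ be the state of
$(\bar u+\varepsilon h,\bar v+\varepsilon w)$. By \eqref{eq:increment},
the difference quotient of $J^S$ is exactly
\[
\int_Q\Bigl(C-\frac{\sigma\alpha p\theta^\varepsilon}
{(1-\sigma\bar u)(1-\sigma\bar u-\varepsilon\sigma h)}\Bigr)h
+\sum_{i=0}^k\int_\Omega
 \bigl(p(\tau_i^+)-c_i\bigr)w_i\,\theta^\varepsilon(\tau_i).
\]
Let $\varepsilon\downarrow0$ and use \eqref{eq:stability}.
\end{proof}

This proves the optimality condition for prescribed dates, and in
particular for $\sigma^*=0$. The lemma also solves the pulse-only problem
without a compactness argument.

\begin{proposition}\label{prop:pulseonly}
Fix $S$ and $\bar u$. Solve \eqref{eq:adj}--\eqref{eq:adjjump} backward,
choosing $\bar v_i=0$ where $p(\tau_i^+)>c_i$ and $\bar v_i=1$ elsewhere.
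Then $\bar v$ minimizes $J^S(\bar u,\cdot)$.
\end{proposition}

\begin{proof}
For $u=\bar u$, every integrand in \eqref{eq:increment} is nonnegative.
\end{proof}

\section{Optimal control with triggered pulse dates}\label{sec:threshold}

In this section the dates are selected by \eqref{eq:threshold}, so a
perturbation of the controls may change them. Let $(u^*,v^*)$ be a
strategy with schedule $S^*=\{\tau_0,\dots,\tau_k\}$ and state
$\theta^*$. Define $p$ and $V$ as above, with $S=S^*$ and
$(\bar u,\bar v)=(u^*,v^*)$. Either one of the following hypotheses will
suffice.

\textbf{(H4):} $\sigma^*=0$, or
$\|\theta^*(\tau_i)\|>\sigma^*|\Omega|$ for $1\le i\le k$.

\textbf{(H5):} The state $\theta_{u,v}$ is G\^ateaux differentiable in
$u$ and in $v$ at $(u^*,v^*)$.

Hypothesis (H5) is that of \cite{FT}, where it is stated for $v$ in
Section~IV-B and used for $u$ in Section~V-B. We need only a weak form of
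it: for $(h,w)\in V$, the one-sided derivatives $z_h$ and $z_w$ of the
state in the directions $(h,0)$ and $(0,w)$ exist as limits in measure on
$Q$, and $z_w$ is additive in $w$.

\subsection{Reduction to prescribed dates}

\begin{lemma}\label{lem:dates}
(i) Under (H4), a strategy has schedule $S^*$ whenever its distance $d$
from $(u^*,v^*)$, as in \eqref{eq:stability}, is small enough.

(ii) Under (H5), let $(h,w)\in V$ with $h=0$ or $w=0$. Then $J=J^{S^*}$
at $(u^*+\varepsilon h,v^*+\varepsilon w)$ for all small
$\varepsilon>0$.
\end{lemma}

\begin{proof}
(i) We may assume $\sigma^*>0$. If the schedules agree before $t_j$, then
$\|\theta(t_j)-\theta^*(t_j)\|\le d$. Since
$\|\theta^*(t_j)\|\ne\sigma^*|\Omega|$, for small $d$ they agree at $t_j$
too. The claim follows by induction on $j\ge1$.

(ii) We first note that $\theta^*(\tau_l)>0$ a.e.\ for $l\ge1$. Indeed,
let $E$ be its zero set. Let $q\ge0$ solve \eqref{eq:adj} without the
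term $-1$ on $[\tau_{l-1},\tau_l]$, with $q(\tau_l)=\mathbf 1_E$. The
product rule gives
\[
0=\int_\Omega q(\tau_l)\theta^*(\tau_l)
\ge\int_{\tau_{l-1}}^{\tau_l}\int_\Omega\alpha q .
\]
Hence $q=0$, and $|E|=0$ by continuity of $q$ in time.

There are finitely many schedules, so it suffices to treat a sequence
$\varepsilon\downarrow0$ along which the perturbed strategies share a
schedule $S\ne S^*$. Their states tend to $\theta^S_{u^*,v^*}$ by
\eqref{eq:stability}, and to $\theta^*$ by (H5). These two left
continuous functions therefore agree at all times. Passing to the limit
in \eqref{eq:threshold} gives $S\subset S^*$. Let $\tau_i$ be the first
date missing from $S$. We claim that
\begin{equation}\label{eq:idle}
v_l^*=1\quad\text{and}\quad w_l=0\qquad(i\le l\le k).
\end{equation}

At such a date $\tau_l$, the function $\theta^S_{u^*,v^*}$ is multiplied
by $1$ if $\tau_l\notin S$, and otherwise by some $v_m^*$ with
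$i\le m<l$. Since $\theta^*(\tau_l)>0$, this factor must equal $v_l^*$.
Induction on $l$ gives $v_l^*=1$.

Next write $w=w'+w''$, where $w''$ retains only the component $w_l$. Let
$I={]\tau_l,\tau_l+\eta[}\subset[0,T]$ contain no calendar date. Along
our sequence, the pulse with index $l$ has not occurred by any time in
$I$, because $\tau_i$ was skipped. Thus $w$ and $w'$ produce the same
state on $I$, and $z_{w''}=z_w-z_{w'}=0$ there. On the other hand, $w''$
changes nothing up to $\tau_l$. On $I$ it changes the state by exactly
$\varepsilon y$, where $y$ solves \eqref{eq:linear} with $b=b(u^*)$,
$f=0$ and $y(\tau_l)=w_l\theta^*(\tau_l)$. So $y=0$, whence $w_l=0$. This
proves \eqref{eq:idle}.

The pulses with index below $i$ have the same dates in $S$ and $S^*$. By
\eqref{eq:idle}, the remaining pulses have no effect and no cost under
either schedule. Hence $J=J^S=J^{S^*}$ at the perturbed strategies.
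\end{proof}

\subsection{The optimality condition}

Write $J_u$ and $J_v$ for the one-sided derivatives of $J$ at
$(u^*,v^*)$ in the directions $(h,0)$ and $(0,w)$. The case (H5) of the
next statement is \cite[Theorem 16]{FT}.

\begin{theorem}\label{thm:main}
Assume (H1)--(H3). Let $(u^*,v^*)$ be an optimal strategy satisfying (H4)
or (H5). Then for every $(h,w)\in V$ the derivatives $J_u$ and $J_v$
exist, and
\begin{equation}\label{eq:main}
0\le J_u+J_v=\int_QCh
+\sum_{i=0}^k\int_\Omega\bigl(p(\tau_i^+)-c_i\bigr)w_i\,\theta^*(\tau_i)
-\int_Q\frac{\sigma\alpha p\theta^*h}{(1-\sigma u^*)^2}.
\end{equation}
\end{theorem}

\begin{proof}
Both $(h,0)$ and $(0,w)$ belong to $V$. In these directions the
difference quotients of $J$ are nonnegative by optimality. For small
$\varepsilon$ they coincide with those of $J^{S^*}$, by
Lemma~\ref{lem:dates}. Proposition~\ref{prop:derivative} gives their
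limits.
\end{proof}

\subsection{Switching rules}

Under (H4), formula \eqref{eq:increment} also yields the switching rules
of \cite[Proposition 17]{FT}, apart from ties. We use a classical needle
variation.

\begin{proposition}\label{prop:switch}
Let $(u^*,v^*)$ be optimal and satisfy (H4). Almost everywhere on
$\{\theta^*(\tau_i)>0\}$, we have $v_i^*=0$ if $p(\tau_i^+)>c_i$, and
$v_i^*=1$ if $p(\tau_i^+)<c_i$. Almost everywhere on $Q$, we have
$u^*\in\{0,1\}$ and
\[
u^*=\begin{cases}
0&\text{if }C>\sigma\alpha p\theta^*/(1-\sigma),\\
1&\text{if }C<\sigma\alpha p\theta^*/(1-\sigma).
\end{cases}
\]
\end{proposition}

\begin{proof}
For the pulses, take $h=0$ and
$w_i=\mathbf 1_{\{p(\tau_i^+)\le c_i\}}-v_i^*$ in \eqref{eq:main}. All
integrands are then nonpositive, so they vanish.

Put $H(a)=Ca-b(a)p\theta^*$. Suppose that, for $a=0$ or $a=1$, we have
$H(a)<H(u^*)$ on a set of positive measure. Choose $\gamma>0$ and a
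subset $E$ of positive measure on which $H(a)-H(u^*)\le-\gamma$ and $p$
is bounded. Cut $[0,T]$ into $m$ equal intervals. Above one of them lies
a part $E_m$ of $E$ with $|E_m|\ge|E|/m$. Replace $u^*$ by $a$ on $E_m$.
Then $d=O(1/m)$, so for large $m$ the schedule is unchanged. By
\eqref{eq:increment} and \eqref{eq:stability}, the cost changes by at
most $-\gamma|E|/m+O(1/m^2)$, which is eventually negative. This
contradiction shows that $H(u^*)\le\min\{H(0),H(1)\}$ a.e. At almost
every point, $H$ is strictly concave or strictly increasing on $[0,1]$,
so $u^*\in\{0,1\}$. Finally,
$H(1)-H(0)=C-\sigma\alpha p\theta^*/(1-\sigma)$.
\end{proof}

\section{Model examples}\label{sec:examples}

In this section we show two ways in which Theorem~\ref{thm:main} cannot
be extended. In both examples $\Omega$ is the unit cube, $A$ is the
identity matrix and $\alpha=1$.

\subsection{An optimum on the threshold}

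Take $T=2$, the calendar $\{0,1\}$, $\sigma=0$,
$\sigma^*=\rho=C=C_f=1$ and $c_0=c_1=\frac12$. For either schedule, the
reference strategy $\bar u=0$, $\bar v=(1,1)$ has $\bar\theta=p=1$ and
cost $3$. By \eqref{eq:increment},
\[
J(u,v)=3+\int_Qu-\frac12\sum_{i=0}^k\int_\Omega(1-v_i)\theta(\tau_i).
\]
Unless $v_0=1$ a.e., we have
$\int_\Omega(1-\theta(1))=e^{-1}\int_\Omega(1-v_0)>0$, and the second
pulse is not triggered. So at most one term of the sum is nonzero, and
$J\ge\frac52$. Equality holds for $u^*=0$, $v^*=(1,0)$.

The adjoint of this optimal strategy has $p(1)=\frac12$ and
$p(0^+)=1-\frac1{2e}$. For the feasible direction $h=0$, $w=(-1,0)$, the
last member of \eqref{eq:main} equals $-\frac12(1-e^{-1})<0$. Thus the
inequality can fail if neither (H4) nor (H5) is assumed.

\subsection{A problem with no optimal mixed strategy}

Take $T=1$, the calendar $\{0\}$, $\sigma^*=0$, $\sigma=\frac23$,
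$\rho=C=C_f=\frac12$ and $c_0=1$. The reference strategy
$\bar u=\frac34$, $\bar v_0=1$ has $b(\bar u)=2$,
$\bar\theta=p=\frac12$ and cost $\frac98$. For any strategy, set
\[
b=b(u),\qquad y=\theta-\tfrac12,\qquad f=1-\tfrac b2,\qquad
r=u-\tfrac{b-1}{2}=\frac{2u(1-u)}{3-2u}\ge0 .
\]
Then \eqref{eq:increment} becomes
\begin{equation}\label{eq:example}
J(u,v)=1+\int_Q\Bigl(\frac r2+fy\Bigr)+\frac14\int_\Omega(1-v_0).
\end{equation}
We have $\partial_ty-\Delta y+by=f$, with $b\ge1$ and
$y(0^+)=(v_0-1)/2$. Testing with $y$ gives
$\int_Qfy\ge\int_Qy^2-\frac18\|1-v_0\|^2$, and therefore
\[
J(u,v)\ge1+\int_Q\Bigl(\frac r2+y^2\Bigr).
\]
The last integral is positive, because $y=0$ forces $b=2$ and then
$r=\frac14$. So $J>1$ for every strategy.

Now let $v_0=1$, and let $u$ alternate between $0$ and $1$ on time
intervals of length $1/m$. Then $r=0$, $f=\pm\frac12$, and
$g(t)=\int_0^tf$ satisfies $|g|\le1/(2m)$. Since
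$(y-g)'+b(y-g)=-bg$ with zero initial value, also $|y-g|\le1/(2m)$.
Hence $|y|\le1/m$, and \eqref{eq:example} gives $J\le1+1/(2m)$. The
infimum of $J$ is thus $1$, and it is not attained.

It follows that \cite[Theorem 15]{FT} and its averaged version
\cite[Proposition 12]{FT} are false as stated. Their proofs use Mazur's
lemma, but convex combinations of a minimizing sequence need not be
minimizing when the cost is not convex.

\section{Discussion}\label{sec:discussion}

The proof is short because, for a given strategy and schedule, the
dynamics, the pulses and the cost are all affine in the state. The
adjoint therefore compares two strategies exactly. This has three
consequences. First, for prescribed dates the optimality condition
follows from continuity of the state alone, and it passes to triggered
dates under (H4) or (H5). Second, for prescribed dates a single backward
sweep gives a globally optimal pulse-only strategy. Third, the same
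formula shows that rapid switching of the fungicide can prevent the mixed
problem from attaining its infimum. In Theorem~\ref{thm:main}, as in
\cite[Theorem 16]{FT}, optimality of $(u^*,v^*)$ is a hypothesis, and
existence has to be checked for the data at hand.

\end{document}
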